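# OPTIMAL STABILITY-BASED GENERALIZATION BOUNDS FROM BLOCK RESAMPLING AND INFORMATION FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large the expected generalization error can be when a learning algorithm is stable on a fresh test point. A recent bound for this setting uses the $f$-information between the hypothesis and one training sample, conditioned on a replace-one hypothesis. That information is infinite even for an algorithm that returns the first two moments of a Gaussian sample. Under the same stability condition, we prove a bound that is never larger and that equals the worst-case error over stable losses, for every algorithm, data distribution and $f$. For mean-square stability we find the worst-case error in closed form. For Shannon information we give an explicit bound in which any block of samples may be resampled, and we show that its three regimes are optimal up to universal constants. The resulting bounds are asymptotically exact in several examples, including the one above.

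## 1 INTRODUCTION

Let $Z_{[n]}=(Z_1,\dots,Z_n)$ be i.i.d. with law $P_Z$. An algorithm returns $W=\mathcal A(Z_{[n]},R)$, where the seed $R$ is independent of the data. For a loss $\ell\ge0$ and an independent test point $Z\sim P_Z$, the expected generalization error is
$$\overline{\rm gen}=\frac1n\sum_{i=1}^n g_i,\qquad g_i:=\mathbb E\,\ell(W,Z)-\mathbb E\,\ell(W,Z_i).$$

Stability bounds control this quantity through the effect of changing one sample (Bousquet & Elisseeff, 2002). Information-theoretic bounds control it through the dependence of $W$ on the data (Xu & Raginsky, 2017; Bu et al., 2020).

Anonymous (2026) combines the two. Let $W_i'$ be the output after $Z_i$ is resampled, and suppose that $\psi$ bounds the generalized cumulant generating function (CGF) of $\ell(W_i',Z)-\ell(W,Z)$. Theorem 2 of that paper states that
$$\overline{\rm gen}\le\frac1n\sum_{i=1}^n\varphi\big(I_f(W;Z_i|W_i')\big),\qquad \varphi=(\psi^*)^{-1}.\tag{1}$$

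The weakness of (1) is that two neighboring hypotheses can reveal much more about $Z_i$ than either does alone. Suppose that $Z_i\sim\mathcal N(0,1)$ and that $W$ estimates the mean of $(Z,Z^2/\sqrt2)$ by averaging, under quadratic loss. Then $W-W_i'$ determines $Z_i$, so (1) is infinite. The true error is $4/n$. Using nothing about the loss except its replace-one stability parameter, our bound gives $4/n+O(n^{-2})$.

Our contributions are as follows.

- **An explicit extension of (1).** Theorem 1 allows a block of $m$ samples to be resampled, while still assuming only replace-one stability. If $I$ is the resulting conditional mutual information, the bound has order
$$\varphi(mI)\ \text{ for } I\le1,\qquad I\varphi(m)\ \text{ for }1\le I\le m,\qquad m\varphi(I)\ \text{ for } I\ge m.$$
Theorem 2 gives matching lower bounds in all three regimes for sub-Gaussian, sub-exponential and sub-gamma stability.
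- **The best possible form of (1).** Theorem 3 identifies the exact worst-case error under the hypothesis of (1), separately for each algorithm and distribution. It is the value of a minimum-cost flow problem, and (1) is the cost of one feasible flow.
- **A closed form.** For mean-square stability, Theorem 4 expresses the worst-case error through a series of $\chi^2$-informations. For algorithms that use a regular $d$-dimensional sample mean, it gives $\overline{\rm gen}\le\beta\sqrt{d/2+o(1)}$ for every loss with stability parameter $\beta$. The constant $d/2$ is optimal.

## 2 RELATED WORKS

**Stability-Based Framework.** Mean-square stability is due to Kale et al. (2011). The CGF-based conditions used here are those of Anonymous (2026). Passing from one-coordinate changes to global fluctuations is the subject of the Efron–Stein inequality and its higher-moment versions (Boucheron et al., 2013). Lemma 1 is an estimate of this standard kind.

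**Information-Theoretic Framework.** The individual-sample method is due to Bu et al. (2020). Zhou et al. (2023) obtain an exactly tight bound for the quadratic Gaussian problem, so the sharp constant in that particular example is not new. Lu et al. (2026) give exact characterizations in some scenarios, using information measures built from the loss values. We ask instead what can be concluded when only the stability of the loss is known. Frey et al. (2026) measure information about blocks of data, whereas we resample a block and measure information about one point. Momeni Hamaneh et al. (2026) apply Efron–Stein to the output density under a pointwise stability condition.

**Combination of the Two Frameworks.** The closest result is (1), which builds on Wang & Mao (2023). Those authors stated a bound $\beta\sqrt{2I(W;Z_i)}$ for uniformly stable algorithms, and Anonymous (2026, Appendix O) gives a counterexample. Theorems 1 and 2 determine the correct dependence on $I(W;Z_i)$ for deterministic algorithms under distribution-dependent stability.

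**Origins of the Tools.** Theorem 3 follows the pattern of Kantorovich–Rubinstein duality in its flow form. It uses the duality between generalized CGFs and $f$-divergences (Ben-Tal & Teboulle, 2007; Agrawal & Horel, 2021). Theorem 4 uses the $H_{-1}$ norm of a reversible chain (Kipnis & Varadhan, 1986). Proposition 1 adapts the projection arguments of Dembo et al. (2001) and Johnson (2020). Its monotonicity statement follows from the former, and the latter contains the spectral analysis of the smooth scalar case.

## 3 PRELIMINARIES

All spaces are standard Borel and all maps are measurable. We consider non-negative losses whose expected population and empirical values are finite. Logarithms are natural.

**Definition 1 ($f$-Divergence).** Let $f:(0,\infty)\to\mathbb R$ be convex, with $f(1)=0$ and $f(0):=f(0+)$. Put $D_f(P\|Q)=\mathbb E_Qf(dP/dQ)$ if $P\ll Q$, and $D_f(P\|Q)=\infty$ otherwise. Put $I_f(X;Y)=D_f(P_{X,Y}\|P_XP_Y)$. Conditional information is averaged over the conditioning variable.

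Absolute continuity is also required in (1). We drop the subscript for $f(x)=x\log x$, and write $\chi^\alpha$ for $f(x)=|x-1|^\alpha$.

**Definition 2 (Generalized CGF).** With $f^*(y)=\sup_{x>0}\{xy-f(x)\}$, let
$$\Lambda_{f;X}(t)=\inf_{\lambda\in\mathbb R}\mathbb E\big[f^*(tX+\lambda)-tX-\lambda\big].$$
For $f(x)=x\log x$ and centered $X$, this equals $\log\mathbb Ee^{tX}$.

Given $a\in(0,\infty]$ and $\psi:(0,a)\to[0,\infty)$, define
$$\varphi(v)=\inf_{0<t<a}\frac{v+\psi(t)}t,\qquad\varphi(\infty)=\infty.$$
Under the convexity and smoothness assumptions of Anonymous (2026), this is the function $(\psi^*)^{-1}$ in (1). We do not need those assumptions.

## 4 GENERALIZATION BOUNDS FOR STABLE ALGORITHMS

### 4.1 Block Resampling and Neighboring Hypotheses

For $B\subseteq[n]$, let $W_B'$ be the output when the samples indexed by $B$ are replaced by independent copies and $R$ is kept. Write
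$$\Delta(w,w',z)=\ell(w',z)-\ell(w,z),\qquad \Delta_B=\Delta(W,W_B',Z),\qquad Q_B=P_{W,W_B'}P_Z.$$
We abbreviate $\{i\}$ to $i$. The pair $(W,W_B')$ is exchangeable, so $\Delta_B$ has a symmetric law. For $i\in B$, the hypothesis $W_B'$ is independent of $Z_i$. Hence
$$g_i=\mathbb E\,\Delta(W,W_B',Z_i),\qquad I_f(W;Z_i|W_B')=D_f(P_{W,W_B',Z_i}\|Q_B).\tag{2}$$

**Definition 3 (Stability; Anonymous, 2026).** An algorithm and a loss are

- *$(f,\psi)$-stable* if $\Lambda_{f;\Delta_j}(t)\le\psi(t)$ for all $j\in[n]$ and $0<t<a$;
- *$(\beta,b)$-sub-exponential-stable* if this holds with $f(x)=x\log x$, $\psi(t)=\beta^2t^2/2$ and $a=1/b$, where $b=0$ is the *sub-Gaussian* case;
- *$(\beta,b)$-sub-gamma-stable* if it holds with the same $f$ and $a$, and $\psi(t)=\beta^2t^2/(2(1-bt))$;
- *$\beta$-mean-$p$-norm-stable* if $\|\Delta_j\|_p\le\beta$ for all $j$, where $p=2$ is the *mean-square* case.

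These conditions concern a single replacement. The next lemma transfers them to blocks and is proved in Appendix B.

**Lemma 1.** If $|B|=m$ and $\|\Delta_j\|_p\le\gamma$ for all $j\in B$, then $\|\Delta_B\|_p\le\Gamma_p(m)\gamma$, where
$$\Gamma_p(m)=\begin{cases}m^{1/p},&1<p\le2,\\ \min\{m,\,2\sqrt{(p-1)m}\},&p>2.\end{cases}$$

### 4.2 Bounds Based on Mutual Information

Define the non-decreasing function
$$\Phi_m(v)=\kappa\,\varphi\Big(\frac{mv}\kappa\Big)=\inf_{0<t<a}\frac{mv+\kappa\psi(t)}t,\qquad\kappa=\min\{m,\max\{1,v\}\}.$$
Its three regimes are those displayed in Section 1.

**Theorem 1.** Let $i\in B\subseteq[n]$, $m=|B|$ and $I=I(W;Z_i|W_B')$.

(a) Under $(f,\psi)$-stability, $g_i\le m\,\varphi\big(I_f(W;Z_i|W_B')\big)$.

(b) Under $(\beta,b)$-sub-exponential stability with $\beta>0$,
$$g_i\le\beta\sqrt{2mI}+8\max\{2\beta\sqrt m,\;bm\}\,I.$$

(c) Under $(x\log x,\psi)$-stability with $\psi(t)/t^2$ non-decreasing,
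$$g_i\le13\,\Phi_m(I).$$

The proof is in Appendix C. Part (a) with $m=1$ is (1), and the block may be optimized separately for each $i$. The monotonicity condition in (c) holds for sub-Gaussian, sub-exponential and sub-gamma stability.

For $B=[n]$, data processing gives $I\le I(W;Z_i|R)$. For a deterministic algorithm, $I=I(W;Z_i)$. Thus, when $I(W;Z_i)\le1$, the conditional information in (1) can be replaced by $nI(W;Z_i)$ at the cost of a universal factor.

The function $\Phi_m$ cannot be improved, as Appendix D shows.

**Theorem 2.** Let $n\ge2$, $\beta>0$, $b\ge0$ and $v>0$, and put $\kappa=\min\{n,\max\{1,v\}\}$. There are a distribution, a bounded loss and a deterministic $(\beta,b)$-sub-exponential-stable algorithm with $I(W;Z_i)\le v$ for all $i$ and
$$\overline{\rm gen}\ge\frac1{300}\Big(\beta\sqrt{2\kappa nv}+bnv\Big).$$
Consequently, for each of sub-Gaussian, sub-exponential and sub-gamma stability, the supremum of $\overline{\rm gen}$ over stable deterministic learning problems with $\max_iI(W;Z_i)\le v$ lies between $\Phi_n(v)/300$ and $13\,\Phi_n(v)$.

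In the sub-Gaussian case, the three optimal rates are $\beta\sqrt{nv}$, $\beta v\sqrt n$ and $\beta n\sqrt v$. In particular, the dependence on information is linear throughout $1\le v\le n$.

### 4.3 An Exact $f$-Divergence Framework

Fix the algorithm and the distribution. Let $J$ be an independent uniform index in $[n]$, and put $\nu=P_{W,Z_J}-P_WP_Z$. Then $\overline{\rm gen}=-\int\ell\,d\nu$.

For a law $\pi$ of a triple $(w,w',z)$, let $\partial\pi$ be its $(w,z)$-marginal minus its $(w',z)$-marginal. For bounded $\ell$,
$$\mathbb E_\pi\Delta=-\int\ell\,d(\partial\pi).\tag{3}$$
Any collection of laws whose boundaries $\partial\pi$ add up to $\nu$ therefore represents the generalization error.

**Definition 4 (Flow).** A *flow* $F$ is a finite, possibly empty, list of triples $(c_k,i_k,\pi_k)$. Here $c_k>0$, $i_k\in[n]$, and $\pi_k$ is a probability law with $D_f(\pi_k\|Q_{i_k})<\infty$. Put
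$$\partial F=\sum_kc_k\,\partial\pi_k,\qquad {\rm cost}(F)=\sum_kc_k\,\varphi\big(D_f(\pi_k\|Q_{i_k})\big).$$
With $\|\cdot\|_1$ the total variation norm and $\inf\emptyset=\infty$, define
$$\mathsf V_{f,\psi}=\lim_{\varepsilon\downarrow0}\ \inf\{{\rm cost}(F):\|\partial F-\nu\|_1\le\varepsilon\}.$$

**Theorem 3.** For every algorithm, distribution, $f$ and $\psi$,
$$\sup_{\ell\ (f,\psi)\text{-stable}}\overline{\rm gen}\;=\;\mathsf V_{f,\psi}\;\le\;\frac1n\sum_{i=1}^n\varphi\big(I_f(W;Z_i|W_i')\big).$$
The supremum is unchanged if it is restricted to bounded losses.

The proof is in Appendix E. We note two consequences.

- No bound that uses the loss only through $(f,\psi)$-stability can be smaller than $\mathsf V_{f,\psi}$, however much it uses about the algorithm and the distribution.
- The optimum depends only on the pair laws $P_{W,Z_J}$ and $P_{W,W_i'}$. The remaining features of the triple law $P_{W,W_i',Z_i}$, which can make (1) infinite, play no role.

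### 4.4 Bounds Based on $\chi^\alpha$-Information

**Corollary 1.** Let $p>1$ and $\alpha=p/(p-1)$. Under $\beta$-mean-$p$-norm stability with $\beta>0$,
$$\overline{\rm gen}\le\frac\beta n\sum_{i=1}^n\min_{B\ni i}\ \Gamma_p(|B|)\,I_{\chi^\alpha}(W;Z_i|W_B')^{1/\alpha}.$$

*Proof.* If the information is finite, let $u=dP_{W,W_B',Z_i}/dQ_B$. By (2), $g_i=\mathbb E_{Q_B}[(u-1)\Delta]$. Apply Hölder's inequality and Lemma 1. ∎

For $p=2$ we can compute the optimal factor. Given a probability vector $\omega$ on $[n]$, draw an independent index $\iota\sim\omega$ and put $U=(\iota,Z_{[n]\setminus\iota},R)$. Start from $X_0=W$. Generate $X_1,X_2,\dots$ by applying the channels $P_{U|W}$ and $P_{W|U}$ alternately, with fresh randomness at each step. Define
$$\mathcal I=\inf_\omega\sum_{k=0}^\infty I_{\chi^2}(X_k;Z_J).$$

**Theorem 4.** For every algorithm, distribution and $\beta>0$,
$$\sup_{\ell\ \beta\text{-mean-square-stable}}\overline{\rm gen}=\beta\sqrt{\mathcal I/2}.\tag{4}$$
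Moreover,
$$I_{\chi^2}(W;Z_J)\le\mathcal I\le n\,I_{\chi^2}(W;Z_J|R).\tag{5}$$

The proof is in Appendix F. For a deterministic algorithm, mean-square stability therefore gives a finite bound if and only if $I_{\chi^2}(W;Z_J)<\infty$.

Many estimators see the data only through a sum of statistics. For them, the information term reduces to a dimension, as proved in Appendix G.

**Proposition 1.** Let $\tau:\mathcal Z\to\mathbb R^d$ be square-integrable, and put $T_n=\sum_{j\le n}\tau(Z_j)$ and $d_n=nI_{\chi^2}(T_n;Z_1)$.

(a) If $W$ is a function of $(T_n,R)$, then $\beta$-mean-square stability with $\beta>0$ implies $\overline{\rm gen}\le\beta\sqrt{d_n/2}$.

(b) Suppose that, for some $k$, the sum $T_k$ has a Lebesgue density and $d_k<\infty$. Then $d_n\downarrow d$. For $W=T_n/n$, the supremum in (4) lies between $\beta\sqrt{d/2}$ and $\beta\sqrt{d_n/2}$.

## 5 USEFULNESS OF THE PROPOSED BOUNDS

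Take $\ell(w,z)=\|w-\tau(z)\|^2$ and $W=T_n/n$, where $\tau(Z)$ has covariance $\sigma^2{\rm Id}_d$ and finite fourth moments. For a fixed distribution, Appendix H shows that
$$\overline{\rm gen}=\frac{2d\sigma^2}n,\qquad\beta^2:=\mathbb E\Delta_i^2=\frac{8d\sigma^4}{n^2}+O(n^{-3}).\tag{6}$$
Proposition 1(a) is therefore asymptotically exact whenever $d_n\to d$.

### 5.1 Estimating Gaussian and Bernoulli Means

**Example 1.** Let $\tau(z)=z$. For Gaussian data in $\mathbb R^d$, we have $d_n=n((n/(n-1))^d-1)\to d$. For Bernoulli data, $d_n=1$.

In the Gaussian case, the $\chi^2$-information in (1) is $((2n-1)/(n-1))^d-1$. Under mean-square stability, the limiting factor multiplying $\beta$ thus falls from $\sqrt{2^d-1}$ to $\sqrt{d/2}$.

### 5.2 Estimating Two Gaussian Moments

**Example 2.** Let $Z_i\sim\mathcal N(0,1)$ and $\tau(z)=(z,z^2/\sqrt2)$. For $n\ge5$,
$$d_n=\frac{2n(n-2)}{(n-1)(n-4)}.\tag{7}$$

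Let $Z_i'$ denote the replacement for $Z_i$. The difference $W-W_i'$ gives $Z_i-Z_i'$ and $Z_i^2-Z_i'^2$, so it determines $Z_i$ almost surely. Hence $P_{W,W_i',Z_i}$ is singular with respect to $Q_i$, and (1) gives no bound for any $f$.

In contrast, Proposition 1 gives $4/n+O(n^{-2})$. Also $I(W;Z_i)\le I_{\chi^2}(W;Z_i)=d_n/n\le1$ for $n\ge6$. For any other loss covered by Theorem 1(c), this algorithm then satisfies $\overline{\rm gen}\le13\varphi(d_n)$.

Table 1: Coefficients of $1/n$. The first two entries for Anonymous (2026) are the values reported there.

| Problem | True error | Anonymous (2026) | This paper |
|---|---|---|---|
| Scalar Gaussian mean | $2\sigma^2$ | $2.77\sigma^2$ | $2\sigma^2$ |
| Bernoulli($\theta$) mean | $2\theta(1-\theta)$ | $2.83\,\theta(1-\theta)$ | $2\theta(1-\theta)$ |
| Gaussian mean in $\mathbb R^d$, mean-square stability | $2d\sigma^2$ | $\sqrt{8d(2^d-1)}\,\sigma^2$ | $2d\sigma^2$ |
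| Two Gaussian moments | $4$ | $\infty$ | $4$ |

## 6 LIMITATIONS AND FUTURE WORKS

Our results concern expected error and depend on the data distribution. The optimality in Theorems 3 and 4 is over all stable losses, so a bound that uses more about a particular loss can be smaller. The constants in Theorems 1 and 2 are not optimized. The algorithm in Theorem 2 depends on the order of the samples, and we have not determined the corresponding worst case for symmetric algorithms. Constructing inexpensive flows for iterative methods such as SGD remains open.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## A PREREQUISITE LEMMAS

We use four published results.

- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). Let $X$ be a square-integrable function of independent variables, and let $X^{(j)}$ be obtained by resampling the $j$th. Then ${\rm Var}\,X\le\frac12\sum_j\mathbb E(X-X^{(j)})^2$.
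- **Martingale moments** (Rio, 2009). For martingale differences $D_j\in L^p$ with $p>2$, we have $\|\sum_jD_j\|_p^2\le(p-1)\sum_j\|D_j\|_p^2$.
- **U-statistics** (Hoeffding, 1948). Let $u$ be a centered, symmetric, square-integrable kernel of fixed order $m$. Let $\bar u_n$ be its average over the $m$-subsets of $n$ i.i.d. samples, and put $u_1(z)=\mathbb E[u|Z_1=z]$. Then $\mathbb E\bar u_n^2\le\frac mn\mathbb Eu^2$ and $\|\bar u_n-\frac mn\sum_ju_1(Z_j)\|_2=O(1/n)$.
- **Minimax** (Fan, 1953). Let $G(x,\omega)$ be real-valued, concave in $x$ on a convex set, and affine in $\omega$ on a finite-dimensional simplex. Then $\sup_x\min_\omega G=\min_\omega\sup_xG$.

The following duality is also known (Ben-Tal & Teboulle, 2007; Agrawal & Horel, 2021). We prove it under our conventions.

**Lemma 2.** Let $X$ be centered under $Q$, and compute $\Lambda_{f;X}$ under $Q$. If $X$ is $\pi$-integrable, then
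$$t\,\mathbb E_\pi X\le D_f(\pi\|Q)+\Lambda_{f;X}(t).\tag{8}$$
If $X$ is bounded, then $\Lambda_{f;X}(t)=\sup_\pi\{t\,\mathbb E_\pi X-D_f(\pi\|Q)\}$.

*Proof.* For (8), we may assume that $u=d\pi/dQ$ exists. Integrate $u(tX+\lambda)\le f(u)+f^*(tX+\lambda)$ and minimize over $\lambda$.

For the reverse inequality, let $v(s)$ be the supremum of $\mathbb E_Q[tuX-f(u)]$ over simple functions $u>0$ with $\mathbb E_Qu=s$. The function $v$ is concave on $(0,\infty)$, and finite by Jensen's inequality. Hence there is $\lambda$ with $v(s)+\lambda s\le v(1)+\lambda$ for all $s>0$. Every simple $u>0$ then satisfies
$$\mathbb E_Q[u(tX+\lambda)-f(u)]\le v(1)+\lambda.$$
Choose $u$ to maximize the integrand pointwise among the first $k$ positive rationals. As $k\to\infty$, monotone convergence gives $\mathbb E_Qf^*(tX+\lambda)\le v(1)+\lambda$. Thus $\Lambda_{f;X}(t)\le v(1)$, which is at most the stated supremum. ∎

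## B PROOF OF LEMMA 1

Relabel so that $B=[m]$. Replacing the samples one at a time writes $\Delta_B$ as a sum of $m$ terms, of which the $j$th has the law of $\Delta_j$. Therefore $\|\Delta_B\|_p\le m\gamma$.

Let $\mathcal G=\sigma(R,Z,Z_{[n]\setminus B})$. Given $\mathcal G$, the variables $X=\ell(W,Z)$ and $\ell(W_B',Z)$ are i.i.d.

**Case $p>2$.** Reveal $Z_1,\dots,Z_m$ in order. The Doob martingale differences of $X-\mathbb E[X|\mathcal G]$ are $D_j=-\mathbb E[\Delta_j|\mathcal G,Z_1,\dots,Z_j]$, so $\|D_j\|_p\le\gamma$. The martingale inequality gives
$$\|\Delta_B\|_p\le2\|X-\mathbb E[X|\mathcal G]\|_p\le2\sqrt{(p-1)m}\,\gamma.$$

**Case $p\le2$.** Apply Efron–Stein, conditionally on $\mathcal G$, to $\cos(sX)$ and $\sin(sX)$. Adding the results gives
$$\mathbb E[1-\cos(s\Delta_B)]\le\sum_{j\le m}\mathbb E[1-\cos(s\Delta_j)].$$
For $p<2$, the integral $\int_0^\infty(1-\cos sx)s^{-1-p}ds$ is a positive finite multiple of $|x|^p$. Integration therefore gives $\mathbb E|\Delta_B|^p\le m\gamma^p$. For $p=2$, bound the right side by $ms^2\gamma^2/2$, divide by $s^2$, and apply Fatou's lemma as $s\to0$. ∎

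## C PROOF OF THEOREM 1

We may assume that the relevant information is finite.

**Part (a).** The expression in Definition 2 is jointly convex in $(X,\lambda)$, so $\Lambda_{f;X}(t)$ is convex in $X$. The telescoping sum in Appendix B then gives $\Lambda_{f;\Delta_B}(t/m)\le\psi(t)$. Apply (2) and (8), and minimize over $t$.

**Part (b).** Put $s=\max\{2\beta\sqrt m,bm\}$. For an even $p\ge4$, take $t=\min\{\sqrt p/\beta,1/b\}$. If $b>0$, the stability inequality extends to $t=1/b$ by Fatou's lemma. By symmetry,
$$\frac{t^p\,\mathbb E\Delta_j^p}{p!}\le\mathbb E\cosh(t\Delta_j)-1\le e^{\beta^2t^2/2}-1\le\frac{\beta^2t^2}p\,e^{p/2}.$$
The last step uses convexity and $\beta^2t^2/2\le p/2$.

We have $\Gamma_p(m)^2\le4pm$ and $\Gamma_p(m)/t\le s$. Lemma 1 therefore gives
$$\frac{\mathbb E\Delta_B^p}{p!}\le4m\beta^2e^{p/2}s^{p-2},\qquad\mathbb E\Delta_B^2\le m\beta^2.$$
Sum the even moments and use $8e^2<64$. For $0<u<1/(8s)$,
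$$\mathbb Ee^{u\Delta_B}-1\le\frac{m\beta^2u^2}2\Big(1+8e\sum_{k\ge1}(es^2u^2)^k\Big)\le\frac{m\beta^2u^2}{2(1-64s^2u^2)}\le\frac{m\beta^2u^2}{2(1-8su)}.$$
Apply (2) and (8) with $1/u=8s+x$, where $x>0$. This gives
$$g_i\le8sI+xI+\frac{m\beta^2}{2x}.$$
Minimizing over $x$ proves (b).

**Part (c).** For $I\ge m$, part (a) suffices. Otherwise $\kappa=\max\{1,I\}$.

Fix $t\in(0,a)$. Since $\psi(u)\le u^2\psi(t)/t^2$ for $u\le t$, part (b) applies with $\beta=\sqrt{2\psi(t)}/t$ and $b=1/t$. If $\psi(t)=0$, let $\beta\downarrow0$. We obtain
$$tg_i\le2\sqrt{\psi(t)\,mI}+8\max\Big\{2\sqrt2\sqrt{I\psi(t)\cdot mI},\;mI\Big\}\le(1+8\sqrt2)\big(mI+\kappa\psi(t)\big),$$
where the second step uses $2\sqrt{xy}\le x+y$. Divide by $t$, minimize, and note that $1+8\sqrt2<13$. ∎

## D PROOF OF THEOREM 2

Put $k=\lfloor n/2\rfloor\ge n/3$. The algorithm will hide a signal in noise that is generated from pairs of samples. This noise is independent of each individual sample.

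### D.1 A Reduction to the Boolean Cube

Let $\rho_0={\rm Bern}(q)^{\otimes k}$, let $\rho$ be another law on $\{0,1\}^k$, and let $H:\{0,1\}^k\to[0,M]$ be permutation invariant. Put $Y=H(\xi)-H(\xi')$, where $\xi\sim\rho_0$ and $\xi'$ is obtained by resampling one coordinate. Suppose that
$$D(\rho\|\rho_0)\le v,\qquad\mathbb E\cosh(tY)\le e^{\beta^2t^2/4}\quad(|t|<1/b).\tag{9}$$
We build a learning problem that meets the constraints of the theorem and has error arbitrarily close to
$$G:=\mathbb E_\rho H-\mathbb E_{\rho_0}H.$$

**Construction.** Let $Z_j=(X_j,U_j)$, with independent components uniform on $[N]$ and $[0,1)^N$. For $l\in[k]$, put $V_l=U_{2l-1}+U_{2l}$ modulo 1. The output is a table $(W(x))_{x\in[N]}$, defined as follows.

- If $x\notin\{X_1,\dots,X_n\}$, then $W(x)=(\mathbb 1\{V_l(x)<q\})_{l\le k}$.
- Otherwise, $W(x)$ is the image of $(V_l(x))_{l\le k}$ under a fixed map that sends the uniform law to $\rho$.

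The loss is $\ell(w,(x,u))=M-H(w(x))$.

**Information.** For each $i$, the array $V$ is uniform and independent of $(X_{[n]},U_i)$. Given these variables, the entries of $W$ are independent, with law $\rho$ at sampled locations and $\rho_0$ elsewhere.

Compare this with the product law that uses $\rho$ only on $\{X_j:j\ne i\}$. The latter does not depend on $Z_i$, and the two differ in at most one factor. Hence
$$I(W;Z_i)\le I(W;Z_i|X_{[n]\setminus i})\le D(\rho\|\rho_0)\le v.$$

**Stability.** The test location coincides with a training location or with the replacement location with probability at most $\varepsilon=(n+1)/N$. Outside this event, $\Delta_i$ has the law of $Y$, or is zero if $i>2k$. Also $|\Delta_i|\le M$ always. By symmetry, for $|t|<1/b$,
$$\mathbb Ee^{t\Delta_i}\le e^{\beta^2t^2/4}+\varepsilon(\cosh(tM)-1).$$
The ratio $(\cosh(tM)-1)/(e^{\beta^2t^2/2}-e^{\beta^2t^2/4})$ is bounded on $t\ne0$, since it has finite limits at zero and at infinity. For large $N$, the right side is therefore at most $e^{\beta^2t^2/2}$.

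**Error.** An entry at a training location has law $\rho$, and an entry at an unseen location has law $\rho_0$. For $G\ge0$, this gives $\overline{\rm gen}\ge(1-n/N)G$.

### D.2 Three Choices of Parameters

**Small information.** For $v\le1$, take $q=1/2$, $H(\xi)=\beta\sum_l\xi_l$ and $\rho={\rm Bern}(\frac12+\delta)^{\otimes k}$ with $\delta=\frac12\sqrt{v/k}$. Then $D(\rho\|\rho_0)\le4k\delta^2=v$ and $\mathbb E\cosh(tY)=\cosh^2(\beta t/2)\le e^{\beta^2t^2/4}$. Thus (9) holds, and
$$G=\tfrac12\beta\sqrt{kv}\ge\tfrac15\beta\sqrt{2nv}.$$

The other two choices have a common form. For $L\ge\max\{8k,v\}$ and $A>0$, take
$$q=e^{-L/k},\qquad H(\xi)=A\Big(\sum_l\xi_l-\frac k2\Big)_+,\qquad\rho=\Big(1-\frac vL\Big)\rho_0+\frac vL\,\delta_{(1,\dots,1)}.$$
The all-ones vector has $\rho_0$-probability $e^{-L}$, so convexity gives $D(\rho\|\rho_0)\le v$. Moreover,
$$\rho_0(H>0)\le2^kq^{k/2}\le\tfrac12e^{-L/4}.$$
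Since $|Y|\le A$ and $\max H=Ak/2$, it follows that
$$\mathbb E\cosh(tY)\le1+e^{-L/4}(\cosh(tA)-1),\qquad G\ge\frac{vAk}{4L}.\tag{10}$$

**Large information.** For $v\ge1$, take $L=8\max\{n,v\}$ and $A=\beta\sqrt L/4$. We have $e^{-L/4}(L/4)^j\le j!$ and $(j!)^2\le(2j)!$. Therefore
$$e^{-L/4}\frac{A^{2j}}{(2j)!}\le\frac{(\beta^2/4)^j}{j!}\qquad(j\ge1).$$
Comparing power series in (10) proves (9). Also
$$G\ge\frac{\beta vk}{16\sqrt L}\ge\frac{\beta\sqrt{2\kappa nv}}{192}.$$

**The linear term.** For $b>0$ and any $v$, take $A=bL/8$, with $L$ so large that $b^2e^{-L/8}\le\beta^2/4$. For $|t|<1/b$,
$$\cosh(tA)-1\le t^2b^2(\cosh(A/b)-1)\le t^2b^2e^{L/8}.$$
Thus (10) gives (9) and $G\ge bvk/32\ge bnv/96$.

The best applicable choice has $G\ge(\beta\sqrt{2\kappa nv}+bnv)/288$. Taking $N$ large proves the first claim.

For the second claim, sub-exponential stability implies sub-gamma stability with the same parameters. In each of the three cases, $\varphi(x)\le\beta\sqrt{2x}+bx$, so $\Phi_n(v)\le\beta\sqrt{2\kappa nv}+bnv$. This gives the lower bound. Theorem 1(c) with $B=[n]$ gives the upper bound. ∎

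## E PROOF OF THEOREM 3

**Comparison with (1).** The flow $(1/n,\,i,\,P_{W,W_i',Z_i})_{i\le n}$ has boundary $\nu$. By (2), its cost is the right side of (1), whenever that is finite.

**Upper bound.** Let $\ell$ be bounded and stable. By (8), $\mathbb E_\pi\Delta\le\varphi(D_f(\pi\|Q_i))$ for all $\pi$ and $i$. By (3), every flow satisfies
$$\overline{\rm gen}\le{\rm cost}(F)+\|\ell\|_\infty\|\partial F-\nu\|_1.$$
Hence $\overline{\rm gen}\le\mathsf V_{f,\psi}$.

For an unbounded stable loss, consider $\min\{\ell,r\}$. Truncation keeps the law of $\Delta_i$ symmetric and does not increase $|\Delta_i|$ at any point. The even part of the non-negative convex function $x\mapsto f^*(tx+\lambda)-tx-\lambda$ is non-decreasing in $|x|$. Thus the truncated loss is stable. Its error converges to that of $\ell$ as $r\to\infty$.

**Lower bound.** The zero loss is stable, so we may assume $\mathsf V_{f,\psi}>0$. Fix $0<r<\mathsf V_{f,\psi}$. Regard $\nu$ and all flow boundaries as elements of $L^1(P_{W,Z_J}+P_WP_Z)$.

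The set $C=\{\partial F:{\rm cost}(F)\le r\}$ is convex and contains zero. By the definition of $\mathsf V_{f,\psi}$, its closure does not contain $\nu$. Hahn–Banach separation, followed by rescaling, gives a bounded measurable $\ell$ with
$$-\int\ell\,d\nu>r\ge\sup_{\eta\in C}\Big(-\int\ell\,d\eta\Big).$$
All these measures have total mass zero, so we may add a constant to make $\ell\ge0$.

Fix $i$ and $\pi$ with $D:=D_f(\pi\|Q_i)<\infty$. The one-term flow $(c,i,\pi)$ shows that $c\,\mathbb E_\pi\Delta\le r$ whenever $c\,\varphi(D)\le r$. Hence $\mathbb E_\pi\Delta\le\varphi(D)$, including when $\varphi(D)=0$.

It follows that $t\,\mathbb E_\pi\Delta-D\le\psi(t)$ for all $t\in(0,a)$. By Lemma 2, $\ell$ is $(f,\psi)$-stable. Its error exceeds $r$, and $r<\mathsf V_{f,\psi}$ was arbitrary. ∎

## F PROOF OF THEOREM 4

By truncation and the addition of constants, we may take the supremum over bounded real-valued losses. By scaling, assume $\beta=1$. Denote the supremum by $S$, and let $\mathcal H=L^2(P_WP_Z)$.

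**Infinite information.** Every bounded $\ell$ with $\|\ell\|_{\mathcal H}\le1/2$ is stable. If $S<\infty$, the Riesz representation theorem therefore gives $\nu$ a density in $\mathcal H$. So $I_{\chi^2}(W;Z_J)=\infty$ implies $S=\mathcal I=\infty$. In that case $I_{\chi^2}(W;Z_J|R)=\infty$ as well, by data processing.

From now on, let $h\in\mathcal H$ be the density of $\nu$. Then $\overline{\rm gen}=-\langle\ell,h\rangle$.

**Fixed weights.** Fix $\omega$. Define $(C\ell)(u,z)=\mathbb E[\ell(W,z)|U=u]$ and $K=C^*C$, so that $0\le K\le1$. Given $U$, the hypotheses $W$ and $W_\iota'$ are i.i.d. Therefore
$$\sum_i\omega_i\mathbb E\Delta_i^2=2\langle\ell,(1-K)\ell\rangle.$$

The densities of $(X_k,Z_J)$ with respect to the products of their marginals are successively $1+h$, $1+Ch$, $1+C^*Ch$, and so on. Thus $I_{\chi^2}(X_k;Z_J)=\langle h,K^kh\rangle$.

Let $\sigma_h$ be the spectral measure of $K$ at $h$. We claim that
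$$\sup_\ell\big\{-2\langle\ell,h\rangle-2\langle\ell,(1-K)\ell\rangle\big\}=\frac12\int_{[0,1]}\frac{d\sigma_h(x)}{1-x}=\frac12\sum_{k\ge0}\langle h,K^kh\rangle.\tag{11}$$
The second equality is the geometric series. In the first, Cauchy–Schwarz gives "$\le$". For "$\ge$", the function $\ell=-\frac12(1+\varepsilon-K)^{-1}h$ has value at least $\frac12\int(1+\varepsilon-x)^{-1}d\sigma_h$, and we let $\varepsilon\downarrow0$. The objective is continuous on $\mathcal H$, so bounded functions give the same supremum.

**Optimizing the weights.** Apply the minimax theorem to $2\,\overline{\rm gen}-\sum_i\omega_i\mathbb E\Delta_i^2$. With (11), it gives
$$\sup_\ell\big\{2\,\overline{\rm gen}-\max_i\mathbb E\Delta_i^2\big\}=\mathcal I/2.$$
By homogeneity, the left side equals $\sup_{r>0}(2rS-r^2)=S^2$. This proves (4).

**Proof of (5).** The lower bound is the term $k=0$. For the upper bound, let $\ell$ be bounded and stable, and put $\bar\ell(r,z)=\mathbb E[\ell(W,z)|R=r]$.

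The pairs $(R,Z_J)$ and $(R,Z)$ have the same law, so subtracting $\bar\ell$ does not change the error. Conditional Efron–Stein gives $\mathbb E(\ell(W,Z)-\bar\ell(R,Z))^2\le n/2$. Cauchy–Schwarz under $P_{W,R}P_Z$ then gives
$$S^2\le\frac n2I_{\chi^2}(W;Z_J|R).$$
Combine this with (4). ∎

## G PROOF OF PROPOSITION 1

Data processing gives $I_{\chi^2}(W;Z_J|R)\le I_{\chi^2}(T_n;Z_1)$. Part (a) follows from Theorem 4. We now prove (b).

**The limit is a dimension.** On the centered functions in $L^2(P_Z)$, define the positive operator
$$M_ng=n\,\mathbb E\big[\mathbb E[g(Z_1)|T_n]\,\big|\,Z_1\big].$$
The Hilbert–Schmidt formula for conditional expectation gives ${\rm tr}\,M_n=d_n$. By symmetry,
$$\langle g,M_ng\rangle=n\big\|\mathbb E[g(Z_1)|T_n]\big\|_2^2=\Big\|\mathbb E\Big[n^{-1/2}\sum_{j\le n}g(Z_j)\,\Big|\,T_n\Big]\Big\|_2^2\le\|g\|_2^2.\tag{12}$$

Fix $m\le n$ and put $u=\mathbb E[g(Z_1)|T_m]$. This is a symmetric kernel of order $m$, and $mu_1=M_mg$. The Markov property of the partial sums and symmetry give $\mathbb E[g(Z_1)|T_n]=\mathbb E[\bar u_n|T_n]$. The two U-statistic estimates in Appendix A now yield
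$$M_n\le M_m,\qquad\big\|\mathbb E[(g-M_mg)(Z_1)|T_n]\big\|_2=O(1/n).$$

By the first, $M_n$ decreases strongly to a positive operator $M_\infty$. By the second and (12), $M_\infty(1-M_m)=0$. Letting $m\to\infty$ shows that $M_\infty$ is a projection. Since $d_k<\infty$, dominated convergence gives $d_n\downarrow{\rm rank}\,M_\infty$.

By (12), $g$ lies in the range of $M_\infty$ exactly when, for every $n$, there is a measurable $F_n$ with
$$\sum_{j\le n}g(Z_j)=F_n(T_n)\quad\text{almost surely.}\tag{13}$$

**The dimension is $d$.** The functions $\langle v,\tau-\mathbb E\tau\rangle$ satisfy (13). They form a $d$-dimensional space, because $T_k$ has a density. We show that there are no other centered solutions.

Let $l=2k$. The density of $T_l$ is a convolution of two densities, so it has a lower semicontinuous version. Let $O$ be the open set where that version is positive. If $g$ satisfies (13), then $F_l$ is locally integrable on $O$, and
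$$F_l(x)+F_l(y)=F_{2l}(x+y)\quad\text{for a.e. }(x,y)\in O\times O.$$
Applying $\nabla_x-\nabla_y$ in the sense of distributions shows that $\nabla F_l$ equals one constant vector $v$ on $O$. Subtract $\langle v,\tau-\mathbb E\tau\rangle$ from $g$. Then $F_l$ is a.e. constant on every ball in $O$.

Take two such balls with a common radius $r$, centers $x_1,x_2$ and values $c_1,c_2$. Summing $N$ independent blocks of $l$ samples shows that, almost everywhere,

- $F_{Nl}=Nc_1$ on the ball of radius $Nr$ about $Nx_1$;
- $F_{Nl}=(N-1)c_1+c_2$ on the ball of radius $Nr$ about $(N-1)x_1+x_2$.

These balls overlap for large $N$, so $c_1=c_2$. Thus $\sum_{j\le l}g(Z_j)$ is constant, which forces the centered function $g$ to vanish.

**Sharpness.** After an invertible affine change of coordinates, $\tau$ is centered with identity covariance. The function $\ell(w,z)=-\langle w,\tau(z)\rangle$ has error $d/n$ and $\mathbb E\Delta_i^2=2d/n^2$. Rescale it to have stability parameter $\beta$, truncate it on both sides, and add a constant. This gives non-negative stable losses whose errors tend to $\beta\sqrt{d/2}$. ∎

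## H CALCULATIONS FOR SECTION 5

**Error and stability.** Center $\tau$. Then $g_i=2\,\mathbb E\langle W,\tau(Z_i)\rangle=2d\sigma^2/n$. Moreover,
$$\Delta_i=\langle W_i'-W,\,W_i'+W\rangle-2\langle W_i'-W,\tau(Z)\rangle.$$
The two terms are uncorrelated. The second has second moment $8d\sigma^4/n^2$. The first has second moment $O(n^{-3})$, by Cauchy–Schwarz and the fourth-moment assumption. This proves (6).

**Example 1.** If a scalar variable and a vector are jointly Gaussian with squared multiple correlation $r^2$, then $1+I_{\chi^2}=1/(1-r^2)$. This quantity multiplies over independent coordinates. In each coordinate, $r^2=1/n$ between $Z_i$ and $W$, and $r^2=n/(2n-1)$ between $Z_i$ and $(W,W_i')$. For Bernoulli data, every centered function is linear. Hence $M_n$ is the identity on a one-dimensional space, and $d_n=1$.

**Example 2.** Let $\bar Z$ be the sample mean, $V=\sum_j(Z_j-\bar Z)^2$ and $r^2=(n-1)V/n$. Given $T_n$, the centered sample is uniform on a sphere in an $(n-1)$-dimensional space. Thus $Z_1$ has conditional density
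$$p(z|T_n)=\frac{\big(1-(z-\bar Z)^2/r^2\big)_+^{(n-4)/2}}{r\,{\rm Beta}(\frac12,\frac{n-2}2)},$$
and
$$1+I_{\chi^2}(T_n;Z_1)=\int\mathbb E[p(z|T_n)\,|\,Z_1=z]\,dz.$$

Fix $Z_2,\dots,Z_n$, with mean $\bar Z'$ and centered sum of squares $V'$. Substitute $y=\sqrt{(n-1)/(nV')}\,(z-\bar Z')$. Then $V=V'(1+y^2)$ and $1-(z-\bar Z)^2/r^2=(1+y^2)^{-1}$. For $n\ge5$, we obtain
$$1+I_{\chi^2}(T_n;Z_1)=\frac n{n-1}\cdot\frac{\int_{\mathbb R}(1+y^2)^{-(n-3)/2}dy}{{\rm Beta}(\frac12,\frac{n-2}2)}=\frac n{n-1}\cdot\frac{{\rm Beta}(\frac12,\frac{n-4}2)}{{\rm Beta}(\frac12,\frac{n-2}2)}=\frac{n(n-3)}{(n-1)(n-4)}.$$
Subtracting one and multiplying by $n$ gives (7). ∎
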